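# An Exact Learning Curve for Bagged Decision Times With Weak Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

With bagged decision times, $K$ actions influence one end-of-bag reward through mediators. The sufficient state of Gao et al. (2025) attains the largest possible value, but it has exponentially many values. We determine how much of this value can be learned and how much survives compression of the state. We assume finite variables, known and nondegenerate action-to-mediator laws with effects of order $K^{-1/2}$, and at most $e^{\sqrt K}$ states between bags. The end-of-bag mechanism is unknown and unrestricted, and the learner may restart. Let $\kappa$ be the total Shannon capacity of the decision times that remain once the entropy of the observed mediators exceeds $\log D$. As $K\to\infty$, the minimax regret of a policy learned from $D$ bags, with discount factor $\gamma$, is

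$$(1-\gamma)\sum_{d\ge1}\gamma^{d-1}\operatorname{erf}\big(\sqrt{d\kappa}/2\big)+o(1),$$

uniformly in $D$. The same formula gives the worst-case loss of the best controller with $D$ memory values. For a four-letter mediator, both lower bounds persist on environments that have a sufficient state with only $O(K^2)$ values.

## 1 INTRODUCTION

A mobile health app may send several prompts in a day and measure its target outcome only at night. Gao et al. (2025) model such a day as a bag of $K$ decision times. They use a causal directed acyclic graph (DAG) to build a dynamical Bayesian sufficient statistic (D-BaSS) of the history, and their Theorem 4.4 says that no other Markov state has a larger optimal value. In their DAG, this state records all earlier mediators in the bag. It also records the earlier actions when a mediator is unmeasured.

Such a state is large. Gao et al. point out that a smaller state should have smaller regret, and that a function of their state may still be sufficient. Their analysis leaves open how much a better algorithm or a better state could gain. We answer this question exactly for long bags in which each action has a weak effect. At the scale $K^{-1/2}$, a single action hardly matters, but the actions of one bag together can change the reward by a constant.

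**Main Contributions.** Results (1)–(3) are limits as $K\to\infty$ in the finite model of Section 3, with known mediator laws, weak effects and restarts.

(1) *Learning curve.* We find the minimax regret for every sample size, including its constant (Theorem 4.1). The entropy of the observed mediators determines how many decision times can be learned. The capacity of the remaining ones determines the loss.

(2) *State size.* The same curve describes the best recursively updated state of a given size, even when that state is designed with full knowledge of the environment (Theorem 4.3).

(3) *Small sufficient statistics.* We construct environments with a D-BaSS of $O(K^2)$ values on which neither curve improves (Theorem 4.4).

(4) *Effects of fixed size.* With $\gamma=0$ and no hidden mediator, we bound the sample exponent between two entropies (Proposition 4.5). They coincide for a binary mediator whose success probabilities lie on one side of $1/2$.

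## 2 RELATED WORK

**Periodic MDPs.** Aniket and Chattopadhyay (2024) bound online regret in periodic Markov decision processes (MDPs), and Lee et al. (2026) give offline rates for cyclic MDPs. These bounds depend on the number of states or the complexity of a function class. For the states above and an unrestricted reward, both are exponential in $K$.

**Mediator Feedback.** The closest learning result is that of Eldowa et al. (2024). For $N$ policies with $\chi^2$-capacity $\mathcal C$ and a fully observed outcome, they prove cumulative regret $O(\max\{\sqrt{\mathcal CD\log N},\log N\})$. They match it up to logarithmic factors for certain policy families. For the class of all within-bag policies, $\log N$ is exponential in $K$ and the bound is vacuous for smaller $D$. We find the exact regret in that range, and we allow hidden mediators and effects that carry across bags.

**Weak Signals.** Hirano and Porter (2009) and Koch et al. (2026) obtain exact minimax regrets for one-stage treatment choice with weak signals. Their loss comes from noisy effect estimates. Ours comes from histories that are never seen twice.

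**Finite Memory.** Kutay et al. (2026) prove a converse for finite-state controllers in partially observed MDPs and show that it is tight in a tracking example. We compute the worst case over a model class, and we derive the memory bound from the learning bound.

**Origins of the Techniques.** Hiding good actions in a tree is a standard route to exponential lower bounds (Kearns et al., 2002; Krishnamurthy et al., 2016). Adaptively biased coins go back to Santha and Vazirani (1986). The Gaussian limit of adaptively composed weak experiments is familiar from differential privacy (Dong et al., 2022). Our estimator keeps the low-order terms of an importance weight, as in Swaminathan et al. (2017) and Cortez-Rodriguez et al. (2023). Output entropy also governs identification over channels with feedback (Ahlswede and Dueck, 1989).

## 3 BAGGED DECISION TIMES

Fix finite sets $\mathcal A,\mathcal M,\mathcal N$ with $|\mathcal A|,|\mathcal M|\ge2$, and a discount factor $\gamma\in[0,1)$. A mediator $X=(M,N)\in\mathcal M\times\mathcal N$ has an observed part $M$ and a hidden part $N$. A *channel sequence* $W=(W_1,\dots,W_K)$ gives the law $W_k(\cdot\mid a)$ of the mediator after action $a$ at time $k$. Let $\mathcal W$ be a finite family of channel sequences. The main case to keep in mind is a single sequence.

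**Definition 3.1 (Environment).** An environment consists of a set $\mathcal Z$ with $|\mathcal Z|\le e^{\sqrt K}$, an initial value $z_0$, a reward map $r:\mathcal Z\to[0,1]$, a sequence $W^z\in\mathcal W$ for each $z\in\mathcal Z$, and a transition kernel $G$. Starting from $Z_0=z_0$, bag $d$ evolves as

$$X_{d,k}\sim W_k^{Z_{d-1}}(\cdot\mid A_{d,k})\quad(k=1,\dots,K),\qquad Z_d\sim G(\cdot\mid Z_{d-1},X_{d,1:K}),\qquad R_d=r(Z_d).$$

The agent observes its actions, each $M_{d,k}$ and each $Z_d$.

This is the DAG in Figure 1 of Gao et al., with the two mediators at each time merged into $X_{d,k}$ and the two end-of-bag variables merged into the separator $Z_d$. A finite exogenous context can be absorbed by letting the action be a map from contexts to treatments and including the context in $M$. The kernel $G$ may then depend on the contexts too.

A policy $\pi$ may be randomized and history-dependent. Its value is $V(\pi)=(1-\gamma)\mathbb E^\pi\sum_{d\ge1}\gamma^{d-1}R_d$, and $V^*=\sup_\pi V(\pi)$. A *learner* knows everything except $G$. It experiments for at most $D$ bags, may restart from $z_0$ before any bag, and outputs a policy $\hat\pi$. The minimax regret is

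$$\operatorname{Reg}(D)=\inf_{\text{learners}}\ \sup_{\text{environments}}\ \{V^*-\mathbb E V(\hat\pi)\}.$$

**Assumption 1 (Weak Effects).** There are constants $b,p>0$ such that, with $\delta=b/\sqrt K$, every $W\in\mathcal W$ satisfies

$$p\le W_k(x\mid a)\le(1+\delta)\,W_k(x\mid a')\qquad\text{for all }k,x,a,a'.$$

The channels may otherwise vary freely within a bag. Logarithms are natural. Except in Proposition 4.5, asymptotic notation refers to $K\to\infty$ and depends only on the three alphabets and on $b,p,\gamma$. In particular, it is uniform in $\mathcal W$ and $D$.

## 4 MAIN RESULTS

### 4.1 The Learning Curve

For a sequence $W$, let $C_k$ be the Shannon capacity of $W_k$. Let $\lambda_k$ be an action distribution attaining it, and let $Q_k=\sum_a\lambda_k(a)W_k(\cdot\mid a)$. Let $q_k$ be the law of $M$ under $Q_k$, and let $H_k$ be the entropy of $q_k$. Thus capacity refers to the whole mediator, while entropy refers to its observed part.

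For $u>0$, let $\ell_W(u)$ be the largest $\ell\in\{1,\dots,K\}$ with $\sum_{k\le\ell}H_k\le\log u$, or $0$ if there is none. Define

$$\kappa(u)=\max_{W\in\mathcal W}\sum_{k>\ell_W(u)}C_k,\qquad \Psi(y)=(1-\gamma)\sum_{d\ge1}\gamma^{d-1}\operatorname{erf}\big(\sqrt{dy}/2\big).$$

**Theorem 4.1.** *Under Assumption 1, uniformly over $D\ge1$,*

$$\operatorname{Reg}(D)=\Psi(\kappa(D))+o(1).$$

An asymptotically minimax learner optimizes the first $\ell_W(D)$ decisions of each bag, up to $o(K)$ of them, and draws the later actions from $\lambda_k$. Beyond that point, the observed prefix has almost never occurred before, so the best action can be hidden from any learner. The $d$th term of $\Psi$ is the limiting total variation distance created by $d$ bags of such unlearned decisions.

When nothing is hidden, the hard environments use only the arrows $A\to M\to Z$ and $Z_{d-1}\to Z_d$. Perturbing $r$ by at most $1/K$ makes the reward determine $Z_d$, so they are instances of the original DAG.

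**Corollary 4.2.** *Under Assumption 1, consider the environments in which neither $G$ nor $W^z$ depends on $z$. The minimax expected cumulative regret of an online algorithm over $D$ bags is $D\{\operatorname{erf}(\sqrt{\kappa(D)}/2)+o(1)\}$.*

### 4.2 State Construction

A *controller with $n$ memory values* keeps a variable $U\in\{1,\dots,n\}$, initially $1$. At time $(d,k)$ it draws $A_{d,k}\sim\pi_k(\cdot\mid Z_{d-1},U)$ and then replaces $U$ by $F_k(Z_{d-1},U,A_{d,k},M_{d,k})$. The time $k$ and the separator are available free of charge, and $U$ need not be Markov. Define

$$\operatorname{Loss}(n)=\sup_{\text{environments}}\Big\{V^*-\sup_{\text{controllers with }n\text{ values}}V\Big\}.$$

The controller may be tailored to $G$.

**Theorem 4.3.** *Under Assumption 1, uniformly over $n\ge1$,*

$$\operatorname{Loss}(n)=\Psi(\kappa(n))+o(1).$$

So in the worst case, no recursive compression of the state beats storing a prefix of the observed mediators. One bag of data is worth one memory value, up to factors $e^{o(K)}$.

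The definition of a D-BaSS does not require a recursive update, so one might hope that a small minimal D-BaSS makes the problem easier. Call a function $S_{d,k}$ of the observed history a *sufficient state* if the law of the next state and reward, given the whole observed history and the action, depends only on $(k,S_{d,k},A_{d,k})$. Such a state is a D-BaSS whenever the actions are chosen from it.

**Theorem 4.4.** *Fix $\mu>0$ and put $\beta=\mu/\sqrt K$. Let $\mathcal A=\{\pm1\}$ and $\mathcal M=\{\pm1\}^2$, with no hidden mediator. At every time, use the channel*

$$W_k(m',m''\mid a)=(1+\beta am')/4.$$

*Theorems 4.1 and 4.3 remain true when the suprema are restricted to environments that have a sufficient state with at most $2K(2K+1)$ values.*

The map from histories to this state depends on the environment. The theorem shows that knowing the DAG, and knowing that a small D-BaSS exists, reduces neither the data nor the memory that is needed.

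### 4.3 Effects of Fixed Size

An entropy barrier remains without Assumption 1. Let $W_k=W$ be one fixed channel with positive entries and distinct rows. Let $h^+$ be the largest entropy in the convex hull of its rows, and let $h^-$ be the largest entropy of a vertex of that hull.

**Proposition 4.5.** *Suppose that $\gamma=0$, there is no hidden mediator, and every decision time uses $W$. Fix $\eta\in(0,h^-)$. As $K\to\infty$, $\operatorname{Reg}(D)\to1$ if $\log D\le(h^--\eta)K$, and $\operatorname{Reg}(D)\to0$ if $\log D\ge(h^++\eta)K$.*

For a binary mediator whose success probabilities all lie on one side of $1/2$, we have $h^-=h^+$ and the threshold is sharp.

## 5 EXAMPLES

Let the action and an observed mediator take values $\pm1$ and agree with probability $(1+\mu/\sqrt K)/2$. Then $H_k=\log2$ and $KC_k\to\mu^2/2$. For $\gamma=0$ and $D=\lceil2^{\alpha K}\rceil$, the minimax regret tends to

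$$2\Phi\big(\tfrac{\mu}{2}\sqrt{(1-\alpha)_+}\big)-1,$$

where $\Phi$ is the standard normal distribution function. Doubling the sample size buys one more decision time. For $\mu=2$, the limits are as follows.

| $\alpha$ | 0 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|
| Regret | 0.683 | 0.520 | 0.383 | 0.248 | 0 |

Now hide this mediator, and let the observed mediator be a fair coin on which the reward may also depend. The D-BaSS read from the DAG records the past coins and actions, so it has $4^{k-1}$ values per separator. Yet $H_k$ and $C_k$ are unchanged, and the regret vanishes at $D=2^K$. The recorded actions do not enter the exponent.

## 6 DISCUSSION

The results mark the limit of what the DAG and the mediator laws can provide. Any improvement must use more information about the end-of-bag mechanism, such as the linear working model of Gao et al.

Our formulas are worst-case limits for long bags. They give no numerical guarantee for the five decision times of the HeartSteps application. The learner uses exhaustive search, and with effects across bags it also uses restarts. For effects of fixed size, the sample exponent remains open when $h^-<h^+$.

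## References

Ahlswede, R. and Dueck, G. (1989). Identification in the presence of feedback: a discovery of new capacity formulas. *IEEE Transactions on Information Theory*, 35(1).

Aniket, A. and Chattopadhyay, A. (2024). Online reinforcement learning in periodic MDP. *IEEE Transactions on Artificial Intelligence*.

Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11(1).

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84(1).

Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.

Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Gao, D., Lai, H.-Y., Klasnja, P., and Murphy, S. A. (2025). Harnessing causality in reinforcement learning with bagged decision times. *AISTATS*. arXiv:2410.14659.

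Hirano, K. and Porter, J. R. (2009). Asymptotics for statistical treatment rules. *Econometrica*, 77(5).

Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.

Koch, B., Chou, W., Bibaut, A., and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.

Krishnamurthy, A., Agarwal, A., and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.

Kutay, E., Eryilmaz, A., and Shroff, N. (2026). Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414.

Lee, K., Sarteau, A. C., and Kosorok, M. R. (2026). Provable offline reinforcement learning for structured cyclic MDPs. arXiv:2602.11679.

Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33(1).

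Swaminathan, A., et al. (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.

---

# Supplementary Materials

## A TABLE OF NOTATIONS

| Notation | Meaning |
|---|---|
| $X=(M,N)$ | Mediator, with its observed and hidden parts |
| $Z_d$, $G$ | Separator and its unknown transition kernel |
| $C_k,\lambda_k,Q_k$ | Capacity of $W_k$, and an input and output law attaining it |
| $q_k,H_k$ | Law of $M$ under $Q_k$, and its entropy |
| $\iota(v)$ | $-\sum_{k\le\ell}\log q_k(v_k)$ for a prefix $v\in\mathcal M^\ell$ |
| $\kappa(u)$ | Capacity remaining after entropy $\log u$ |

A superscript $z$ means that a quantity is computed from $W^z$.

## B PROOFS OF THE RESULTS IN SECTION 4

### B.1 Preliminary Lemmas

For any channel, the capacity-achieving distribution satisfies

$$\mathrm{KL}(W_k(\cdot\mid a)\,\|\,Q_k)\le C_k,\quad\text{with equality if }\lambda_k(a)>0\tag{1}$$

(Gallager, 1968, Theorem 4.5.1). Assumption 1 is in force until Section B.6. It implies that any two mixtures $P,P'$ of the rows of $W_k$ satisfy $|P/P'-1|\le\delta$. Under any policy, the law of a mediator given everything before the corresponding action is such a mixture.

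Put $\xi_a=W_k(\cdot\mid a)/Q_k-1$. Then $|\xi_a|\le\delta$, $\mathbb E_{Q_k}\xi_a=0$, and $\sum_a\lambda_k(a)\xi_a(x)=0$ for each $x$. Taylor expansion gives

$$\log(1+\xi_a)=\xi_a-\tfrac12\xi_a^2+O(\delta^3),\qquad \mathrm{KL}(W_k(\cdot\mid a)\|Q_k)=\tfrac12\mathbb E_{Q_k}\xi_a^2+O(\delta^3).\tag{2}$$

Hence $C_k=O(1/K)$ and $\kappa=O(1)$. Also $H_k\ge-\log(1-p)\ge p$, so $|\ell_W(u)-\ell_W(u')|\le1+|\log(u/u')|/p$. Therefore

$$\sum_{k>\ell_W(u)}C_k-\sum_{k>\ell_W(u')}C_k=O\Big(\frac{1+|\log(u/u')|}{K}\Big),\tag{3}$$

and the same bound holds for $\kappa(u)-\kappa(u')$.

**Lemma B.1.** *Condition on everything before a bag. Under any policy, for each $\ell\le K$ and $v\in\mathcal M^\ell$, the observed mediators of that bag satisfy*

$$\mathbb P(M_{1:\ell}=v)\le e^{b\sqrt K-\iota(v)},\qquad \mathbb P\Big(\Big|\iota(M_{1:\ell})-\sum_{k\le\ell}H_k\Big|>K^{2/3}\Big)=O(K^{-1/3}).$$

*Proof.* Each conditional law of $M_k$ is at most $(1+\delta)q_k$, which gives the first bound. The variable $-\log q_k(M_k)$ lies in $[0,\log(1/p)]$, and its conditional mean is $H_k+O(\delta)$. So $\iota(M_{1:\ell})-\sum_{k\le\ell}H_k$ is a martingale term with variance $O(K)$ plus a term of size $O(\sqrt K)$. Apply Chebyshev's inequality. ∎

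**Lemma B.2.** *Let $Y_1,\dots,Y_n$ be adapted to $(\mathcal F_j)$, with $n=O(K)$ and $|Y_j|=O(\delta)$. Suppose that predictable variables $0\le c_j=O(\delta^2)$ satisfy, for one fixed choice of sign,*

$$\mathbb E[Y_j\mid\mathcal F_{j-1}]=\pm c_j+O(\delta^3),\qquad \mathbb E[Y_j^2\mid\mathcal F_{j-1}]=2c_j+O(\delta^3).$$

*Put $\psi(t)=\pm\mathrm it-t^2$. Then for each real $t$,*

$$\mathbb E\exp\Big\{\mathrm it\sum_jY_j-\psi(t)\sum_jc_j\Big\}\to1.$$

*In particular, if $\sum_jc_j$ is nonrandom and tends to $y$, then $\sum_jY_j$ converges in law to $\mathsf N(\pm y,2y)$.*

*Proof.* Taylor expansion gives $\mathbb E[e^{\mathrm itY_j-\psi(t)c_j}\mid\mathcal F_{j-1}]=1+O(\delta^3)$. Every partial product of these exponentials has modulus at most $\exp(t^2\sum_jc_j)=O(1)$. Telescoping gives a total error of $O(n\delta^3)=O(K^{-1/2})$. ∎

The next lemma selects a policy from a class. Ordinary importance weights on the actions are exponentially large, and weights on the mediators cannot be computed when $N$ is hidden. We use a truncated expansion instead.

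**Lemma B.3.** *Let $\Pi$ be a finite set of policies with $\log(2|\Pi|)\le De^{-\sqrt K}$. There is a learner that uses at most $D/K$ bags and satisfies $\mathbb EV(\hat\pi)\ge\max_{\pi\in\Pi}V(\pi)-o(1)$ in every environment.*

*Proof.* **Step 1.** Define the estimator.

Put $T=\lceil\log K\rceil$. Run $n=\lfloor D/(KT)\rfloor$ episodes of $T$ bags from $z_0$, with independent uniform actions. In one episode, number the decision times $j=1,\dots,KT$ and put $\Gamma=(1-\gamma)\sum_{d\le T}\gamma^{d-1}R_d\in[0,1]$.

Draw an independent seed $\omega$ for each episode, to supply the randomization of the policies. Fix $\pi\in\Pi$. Let $a_j$ be the action that $\pi$ would take with seed $\omega$, given the earlier $M$'s and $Z$'s of the episode and its own earlier choices $a_1,\dots,a_{j-1}$. Thus $a_j$ is a function of $\omega$ and the earlier $M$'s and $Z$'s.

Put $\rho_j=|\mathcal A|\mathbb 1\{A_j=a_j\}-1$, and let $e_s$ be the elementary symmetric polynomial of degree $s$. Let $\hat V(\pi)$ be the average over episodes of

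$$\Gamma\sum_{s=0}^{T^2}e_s(\rho_1,\dots,\rho_{KT}).\tag{4}$$

**Step 2.** Bound the bias.

Let $W_{(j)}$ be the channel in force at time $j$, and let $\bar Q_j$ be the average of its rows. Let $\mathcal G$ be generated by $\omega$ and all the $X$'s and $Z$'s of the episode. The joint density factorizes in the actions. So, given $\mathcal G$, the actions are independent, with

$$\mathbb P(A_j=a\mid\mathcal G)=\frac{W_{(j)}(X_j\mid a)}{|\mathcal A|\,\bar Q_j(X_j)}.$$

Hence $\mathbb E[\rho_j\mid\mathcal G]=\zeta_j:=W_{(j)}(X_j\mid a_j)/\bar Q_j(X_j)-1$. By multilinearity, $\mathbb E[e_s(\rho)\mid\mathcal G]=e_s(\zeta)$.

The full sum $\sum_se_s(\zeta)=\prod_j(1+\zeta_j)$ is the likelihood ratio of the $X$'s and $Z$'s under $\pi$ relative to uniform actions. The bias of (4) for $\mathbb E^\pi\Gamma$ is therefore at most $\sum_{s>T^2}\|e_s(\zeta)\|_2$.

The $\zeta_j$ are martingale differences bounded by $\delta$, and

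$$e_s(\zeta_{1:j})=e_s(\zeta_{1:j-1})+\zeta_j\,e_{s-1}(\zeta_{1:j-1}).$$

The two terms on the right are orthogonal. Induction with Pascal's rule gives $\mathbb E\,e_s(\zeta_{1:j})^2\le\binom js\delta^{2s}$. For $s>T^2$, it follows that

$$\|e_s(\zeta)\|_2^2\le\frac{(b^2T)^s}{s!}\le\Big(\frac{eb^2}{T}\Big)^s.$$

So the bias is $o(1)$. Also $|V(\pi)-\mathbb E^\pi\Gamma|\le\gamma^T=o(1)$.

**Step 3.** Bound the fluctuations.

The variable (4) has absolute value at most $B=(1+KT|\mathcal A|)^{T^2}=e^{O(\log^3K)}$. Hoeffding's maximal inequality gives

$$\mathbb E\max_{\pi\in\Pi}|\hat V(\pi)-\mathbb E\hat V(\pi)|\le B\sqrt{2\log(2|\Pi|)/n}=o(1).$$

The learner outputs a maximizer of $\hat V$. ∎

### B.2 Proof of Theorem 4.1

If the uniform statement failed, it would fail by a fixed amount along some sequence $(K,\mathcal W,D)$ with $K\to\infty$. Since $\kappa$ is bounded and $\Psi$ is continuous, it suffices to consider sequences with $\kappa(D)\to y$ and prove that $\operatorname{Reg}(D)\to\Psi(y)$.

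**Step 1.** Randomizing the late actions loses at most $\Psi(y)+o(1)$.

At the level of bags, the problem is a finite discounted MDP. Its state is $Z$, and its actions are the deterministic within-bag strategies. Such a strategy is a function of the observed prefix, because its own earlier actions are. Hence some optimal policy has the form $A_{d,k}=\sigma^*(Z_{d-1},M_{d,1:k-1})$.

Put $D'=De^{-2K^{2/3}}$ and $\ell^z=\ell_{W^z}(D')$. In a bag that starts from $z$, let $\pi^\circ$ follow $\sigma^*$ for $k\le\ell^z$ and draw from $\lambda_k^z$ afterwards.

Fix $d$. Let $L$ be the likelihood ratio of the $X$'s and $Z$'s in the first $d$ bags under $\sigma^*$ relative to $\pi^\circ$. Then $\log L=\sum_jY_j$, where $Y_j=0$ at the times when $\pi^\circ$ follows $\sigma^*$. At the other times, $Y_j=\log(1+\xi_a(X_j))$, with $a$ the action prescribed by $\sigma^*$.

Under $\pi^\circ$, the mediator at those other times has conditional law $Q_k^z$. By (2), Lemma B.2 applies with the minus sign and $c_j=\mathrm{KL}(W_k^z(\cdot\mid a)\|Q_k^z)$ at those times, and $c_j=0$ otherwise. By (1) and (3),

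$$\sum_jc_j\le y_K:=d\,\kappa(D')\to dy.$$

Put $u=y_K-\sum_jc_j\ge0$ and $L'=L\exp(\sqrt{2u}\,g-u)$, where $g$ is an independent standard normal variable. Integrating over $g$ and applying Lemma B.2 gives

$$\mathbb Ee^{\mathrm it\log L'}=e^{\psi(t)y_K}\,\mathbb Ee^{\mathrm it\log L-\psi(t)\sum_jc_j}\to e^{\psi(t)dy}.$$

Thus $\log L'$ converges in law to $\mathsf N(-dy,2dy)$. The conditional mean of $L'$ given the process is $L$. By $\mathbb EL=1$ and Jensen's inequality,

$$\mathbb E^{\sigma^*}R_d-\mathbb E^{\pi^\circ}R_d\le\mathbb E(L-1)_+=\mathbb E(1-L)_+\le\mathbb E(1-L')_+.$$

The last expression is the mean of a bounded continuous function of $\log L'$. It converges to

$$\Phi(\sqrt{dy/2})-\Phi(-\sqrt{dy/2})=\operatorname{erf}(\sqrt{dy}/2).$$

Summing over $d$ with dominated convergence gives $V^*-V(\pi^\circ)\le\Psi(y)+o(1)$.

**Step 2.** The early actions can be learned.

Put $\tau=\log D-K^{2/3}$. Call a prefix $v$ *heavy* for $z$ if $\iota^z(v)\le\tau$. Every initial segment of a heavy prefix is heavy, and there are at most $e^\tau$ heavy prefixes of each length.

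Let $\Pi$ consist of the following policies. At time $k$, with separator $z$ and prefix $v$, the policy takes a fixed action $\sigma(z,v)$ if $k\le\ell^z$ and $v$ is heavy. Otherwise it draws from $\lambda_k^z$. Let $\pi'\in\Pi$ be the policy with $\sigma=\sigma^*$.

If $\ell^z\ge1$, then $\sum_{k\le\ell^z}H_k^z\le\tau-K^{2/3}$. By Lemma B.1, $M_{1:\ell^z}$ is then heavy with probability $1-o(1)$. So $\pi'$ and $\pi^\circ$ can be coupled to agree through any fixed number of bags with probability $1-o(1)$. Hence

$$V^*-V(\pi')\le\Psi(y)+o(1).\tag{5}$$

If $\tau<0$, then $\Pi=\{\pi'\}$ and no data are needed. Otherwise,

$$\log(2|\Pi|)\le\log2+|\mathcal Z|Ke^\tau\log|\mathcal A|\le De^{-\sqrt K}$$

for large $K$, and Lemma B.3 applies. In both cases $\operatorname{Reg}(D)\le\Psi(y)+o(1)$, using at most $D/K$ bags.

**Step 3.** Construct a random environment.

For the lower bound, we may assume $y>0$. Use, for every $z$, a sequence $W$ that attains the maximum in $\kappa(D)$. Put $\ell=\ell_W(De^{3K^{2/3}})$. By (3), $\sum_{k>\ell}C_k\to y$. In particular $\ell<K$ for large $K$, and the maximality of $\ell$ gives

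$$\sum_{k\le\ell}H_k\ge\log D+2K^{2/3}.\tag{6}$$

For each $k>\ell$ and $v\in\mathcal M^{k-1}$, draw an independent *label* $\theta(v)\sim\lambda_k$. Define

$$Y_{d,k}=\log\frac{W_k(X_{d,k}\mid\theta(M_{d,1:k-1}))}{Q_k(X_{d,k})},\qquad\Lambda_d=\sum_{k>\ell}Y_{d,k}.\tag{7}$$

Let $\mathcal Z=\{j/\sqrt K:j\in\mathbb Z,\ |j|\le K\}$, which has at most $e^{\sqrt K}$ points for large $K$. Let $z_0=0$ and $r(z)=\mathbb 1\{z>0\}$. Let $Z_d$ be the point of $\mathcal Z$ nearest to $Z_{d-1}+\Lambda_d$, with a fixed rule for ties. Only $G$ depends on $\theta$.

If the partial sums of $\Lambda_1,\dots,\Lambda_d$ stay in $[-\sqrt K/2,\sqrt K/2]$, then for large $K$,

$$\Big|Z_d-\sum_{t\le d}\Lambda_t\Big|\le\frac{d}{2\sqrt K}.\tag{8}$$

**Step 4.** Evaluate a policy that knows the labels.

Consider a policy that plays $\theta(M_{d,1:k-1})$ at every time $k>\ell$. By (1) and (2), $Y_{d,k}$ has conditional mean $C_k$ and conditional second moment $2C_k+O(\delta^3)$. Lemma B.2 shows that $\sum_{t\le d}\Lambda_t$ converges in law to $\mathsf N(dy,2dy)$ for each fixed $d$. By (8),

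$$\mathbb P(R_d=1)\to\Phi(\sqrt{dy/2}).\tag{9}$$

**Step 5.** Evaluate an arbitrary learner.

Run the learner and then its output policy, and number the bags of the output policy $1,2,\dots$. Call such a bag *new* if its first $\ell$ observed mediators differ from those of every earlier bag, including the training bags.

At most $D+d$ prefixes precede bag $d$. By (6) and Lemma B.1,

$$\mathbb P(\text{bag }d\text{ is not new})\le O(K^{-1/3})+(D+d)\,e^{b\sqrt K-\log D-K^{2/3}}\to0.\tag{10}$$

We may postpone drawing a label $\theta(v)$ until $v$ first occurs and the mediator following it has been generated. This does not change the joint law, because nothing observed earlier depends on that label.

Whether a bag is new is determined by time $\ell$. In a new bag, the label used at each time $k>\ell$ has not been drawn before. It therefore has law $\lambda_k$, independently of the past and of $X_{d,k}$. In a bag that is not new, replace the labels in (7) by auxiliary independent draws from $\lambda_k$. Call the resulting increments $\tilde Y_{d,k}$, with $\tilde Y_{d,k}=Y_{d,k}$ in new bags. By (10), the two sequences agree through any fixed number of bags with probability tending to one.

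Let $P$ be the law of $X_{d,k}$ given everything generated before $A_{d,k}$. Use $\sum_a\lambda_k(a)\xi_a(x)=0$, the bound $|P/Q_k-1|\le\delta$, and (1)–(2). The conditional mean of $\tilde Y_{d,k}$ is

$$\sum_xP(x)\sum_a\lambda_k(a)\log(1+\xi_a(x))=-\tfrac12\sum_a\lambda_k(a)\,\mathbb E_{Q_k}\xi_a^2+O(\delta^3)=-C_k+O(\delta^3).$$

In the same way, its conditional second moment is $2C_k+O(\delta^3)$. These moments hold whatever the learner does. Lemma B.2 and (8) give

$$\mathbb P(R_d=1)\to\Phi(-\sqrt{dy/2}).\tag{11}$$

Subtract (11) from (9) and sum over $d$ with weights $(1-\gamma)\gamma^{d-1}$. For any sequence of learners, the regret averaged over $\theta$ is at least $\Psi(y)-o(1)$. The worst-case regret is at least this average. ∎

### B.3 Proof of Corollary 4.2

Take $\gamma=0$. For the upper bound, run the learner of Step 2 above for at most $D/K$ bags, and then repeat the first-bag strategy of its output. Restarts are unnecessary because the separator has no effect on later bags.

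For the lower bound, let $Z_d$ in Step 3 be the point of $\mathcal Z$ nearest to $\Lambda_d$. This environment has no effects across bags, and Steps 4 and 5 are unchanged for $d=1$. Given an online algorithm, run it for a uniformly random number of bags in $\{0,\dots,D-1\}$ and output its strategy for the next bag. The regret of this learner is the cumulative regret of the algorithm divided by $D$. ∎

### B.4 Proof of Theorem 4.3

**Step 1.** Upper bound.

Take $D=n$ in (5). If $\tau<0$, the policy $\pi'$ needs no memory. Otherwise, it can be implemented by storing the current prefix while that prefix is heavy, with one extra value for all other prefixes. The memory is reset at the end of each bag. Since $z$ and $k$ are available, this uses at most $e^\tau+1\le n$ values for large $K$. Hence $\operatorname{Loss}(n)\le\Psi(\kappa(n))+o(1)$.

**Step 2.** Lower bound.

If $n\ge|\mathcal M|^K$, then $\kappa(n)=0$ and there is nothing to prove. Otherwise, let $\Pi$ be the set of controllers with $n$ memory values whose action probabilities are multiples of $K^{-2}$.

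Rounding any controller into $\Pi$ changes each action law by at most $|\mathcal A|K^{-2}$ in total variation. It therefore changes the law of the first $d$ bags by at most $d|\mathcal A|/K$, and the value by $O(1/K)$. Counting update maps and action laws gives

$$\log|\Pi|\le Kn|\mathcal Z|\big\{|\mathcal A||\mathcal M|\log n+|\mathcal A|\log(K^2+1)\big\}=n\,e^{O(\sqrt K)}.$$

Lemma B.3 applies with $D=\lceil ne^{K^{2/3}}\rceil$. Its learner has regret at most $\operatorname{Loss}(n)+o(1)$ in every environment. By Theorem 4.1 and (3),

$$\operatorname{Loss}(n)\ge\operatorname{Reg}(D)-o(1)=\Psi(\kappa(n))-o(1).\qquad∎$$

### B.5 Proof of Theorem 4.4

For $\beta\le1/2$, Assumption 1 holds with $p=1/8$ and $b=4\mu$. Both $\lambda_k$ and $Q_k$ are uniform. The upper bounds hold on any subclass of environments. The reduction in Step 2 of Section B.4 also works within any subclass. It remains to prove the learning lower bound.

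**Step 1.** Modify the labels.

Take $\ell$ as in (6). Draw independent uniform signs $\varepsilon(v)$ for the prefixes of length at least $\ell$. For $k\ge\ell+2$, set

$$\theta(m_{1:k-1})=m''_{k-1}\,\varepsilon(m_{1:k-2}).$$

Restrict the sum in (7) to $k\ge\ell+2$, which changes the total capacity by $O(1/K)$. Define $Z_d$ and $r$ as before.

In a new bag, the sign $\varepsilon(M_{d,1:k-2})$ is first needed at time $k$. The label is therefore uniform and independent of the past and of $X_{d,k}$. Steps 4 and 5 of Section B.2 now give the same lower bound.

**Step 2.** Exhibit a small sufficient state.

Fix the signs. Write $\theta_{d,k}=\theta(M_{d,1:k-1})$ for $k\ge\ell+2$, and $\theta_{d,k}=1$ otherwise. Let $J_{d,k}$ count the times $j$ with $\ell+2\le j<k$ and $M'_{d,j}=\theta_{d,j}$. Put

$$S_{d,k}=(Z_{d-1},\theta_{d,k},J_{d,k}).$$

This state has at most $2K(2K+1)$ values. Given the whole history and the action, the law of the increment of $J$ depends only on $(k,\theta_{d,k},A_{d,k})$. For $\ell+1\le k<K$, the next label is $M''_{d,k}$ times a sign fixed by the history. It is thus uniform and independent of that increment.

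Finally, $Y_{d,k}=\log(1+\beta\theta_{d,k}M'_{d,k})$, so $\Lambda_d$ is a function of the final count. Hence $Z_d$ and $R_d$ are functions of $Z_{d-1}$ and that count, and $S_{d+1,1}=(Z_d,1,0)$. The state is sufficient. ∎

### B.6 Proof of Proposition 4.5

Constants in this section may depend on $W$ and $\eta$.

**Step 1.** Upper bound.

Let $Q^+$ be the mixture of rows with entropy $h^+$. First-order optimality gives $\mathbb E_P[-\log Q^+]\le h^+$ for every mixture $P$. Call a sequence $m\in\mathcal M^K$ *likely* if $\prod_kQ^+(m_k)\ge e^{-(h^++\eta/2)K}$. By Chebyshev's inequality for martingales, $M_{1:K}$ is likely with probability $1-O(1/K)$ under every policy.

Sample $D$ bags from $z_0$, with independent actions that produce $Q^+$. By Chernoff's bound and a union bound, every likely sequence occurs at least $\frac12e^{\eta K/2}$ times, with probability tending to one. By Hoeffding's inequality and another union bound, their mean rewards are then estimated uniformly within $o(1)$, again with probability tending to one.

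Assign estimated reward zero to the other sequences. The values of all policies are now estimated uniformly within $o(1)$, so the plug-in optimal policy has regret $o(1)$.

**Step 2.** Construct a random environment.

Let the row of $a^*$ be a vertex with entropy $h^-$. Since the rows are distinct, some function $f$ on $\mathcal M$ has mean $0$ under $a^*$ and mean at most $-1$ under every other action. Let $C>0$ be the capacity of $W$, and put $\ell=\lfloor(1-\eta/(2h^-))K\rfloor$. Draw the labels and define $\Lambda$ as in (7). Take $\mathcal Z=\{0,1\}$ and

$$R=Z=\mathbb 1\Big\{\sum_{k\le\ell}f(M_k)\ge-K^{2/3},\ \ \Lambda>(K-\ell)C/2\Big\}.$$

Consider the policy that plays $a^*$ up to time $\ell$ and the labels afterwards. By (1) and Chebyshev's inequality, its value tends to one.

**Step 3.** Evaluate an arbitrary learner.

Let $\nu$ be the number of actions other than $a^*$ that the output policy takes up to time $\ell$. The sum $\sum_{k\le\ell}f(M_k)$ is at most $-\nu$ plus a martingale term with variance $O(K)$. Hence $\mathbb P(R=1,\ \nu>2K^{2/3})\to0$.

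Modify the policy so that, up to time $\ell$, it plays only $a^*$ once it has deviated $\lfloor2K^{2/3}\rfloor$ times. The two policies agree on the event $\nu\le2K^{2/3}$. Condition on the training data and on the policy's seed. Under the modified policy,

$$\mathbb P(M_{1:\ell}=v)\le e^{O(K^{2/3})}\prod_{k\le\ell}W(v_k\mid a^*),$$

and $-\sum_{k\le\ell}\log W(M_k\mid a^*)=\ell h^-+O(K^{2/3})$ with probability tending to one. Its prefix therefore matches a training prefix with probability at most

$$o(1)+De^{-\ell h^-+O(K^{2/3})}\to0.$$

Finally, return to the original policy. In a new bag, each label is an independent draw from the capacity-achieving distribution. Each factor $e^{Y_k}$ thus has conditional mean one, and so does $e^\Lambda$. By Markov's inequality, the probability that the bag is new and $\Lambda>(K-\ell)C/2$ is at most $e^{-(K-\ell)C/2}$, which tends to zero.

The three bounds together give $\mathbb P(R=1)\to0$. The minimax regret therefore tends to one. ∎
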